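# IMPLICIT BIAS OF SGD IN RELU AUTOENCODERS: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does late-stage SGD align the neurons of a ReLU autoencoder with the cluster means of its data? Theorem 3.1 of Anonymous (2026) states that it does, to arbitrary accuracy, on a 4-component Gaussian mixture with small noise. It also states that a linear autoencoder does not drift. We derive the slow dynamics of both models by a short, self-contained argument based on one test function. The linear statement is proved in full. **The ReLU statement cannot be proved at full strength, because it is false as stated:** its proof omits a term of the drift that can make the aligned solutions repelling. We prove a corrected version. For means of norm $s$ and noise level $\sigma\ll s$, SGD always aligns the neurons up to an error $O((\sigma/s)\sqrt{\log(s/\sigma)})$. Alignment to arbitrary accuracy holds when an explicit parameter exceeds $\pi/2-1$ by a fixed margin, and fails when it falls short by a fixed margin.

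## 1 INTRODUCTION

Near a manifold of minimizers, SGD with step size $\eta$ can keep moving for order $\eta^{-2}$ steps (Blanc et al., 2020). Li et al. (2021) describe this motion by applying a theorem of Katzenberger (1991) to the limit map of gradient flow, assuming a $C^3$ loss. Anonymous (2026), called *the source paper* below, studies a ReLU autoencoder whose loss lacks this smoothness. It develops a replacement theory from stable foliations, Ornstein–Uhlenbeck averaging and ReLU kernel estimates. That argument fills about fifty pages, and we know of no other for this model.

> How much of this theory does the autoencoder require, and which orientation does SGD actually select?

**Main technical contributions.**

(A) In Section 2, we split the ReLU loss into a polynomial and the mean square of a function that vanishes on the minimizers. All the regularity we need then follows from elementary bounds and dominated convergence.

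(B) In Section 3, we give the limiting angular equation for every $\sigma>0$. From it we obtain the linear half of the source theorem, a corrected ReLU half, and counterexamples to the original ReLU half.

(C) In Section 4, we reduce SGD to that equation using Taylor's formula and the inequalities of Doob and Grönwall. We also locate the error in the source paper.

The appendices contain complete proofs. No result of the source paper is assumed.

## 2 CIRCLES OF MINIMIZERS FOR AUTOENCODERS

### 2.1 Models and training

Let $d\ge2$, $Q=[e_1,e_2]$ and $Q_\perp=[e_3,\dots,e_d]$. The data $x\in\mathbb R^d$ have two independent parts:

- $Q^\top x$ is an equal mixture of four Gaussians with means $(\pm s,0),(0,\pm s)$ and covariance $\sigma^2I_2$, where $s,\sigma>0$.
- $\xi=Q_\perp^\top x$ has law $\mathcal N(0,\lambda_nI_{d-2})$.

Put $\lambda_s=\sigma^2+s^2/2$ and $\Sigma_x=\mathbb E[xx^\top]$, and assume $0<\lambda_n<\lambda<\lambda_s$. The isotropic mixture has $\lambda_n=\sigma^2$. With $\phi(t)=\max(t,0)$, the sample losses are

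$$\ell(W;x)=\tfrac12\|x-W\phi(W^\top x)\|^2+\tfrac\lambda2\|W\|^2,\qquad W\in\mathbb R^{d\times4},$$

$$\ell_{\rm lin}(W;x)=\tfrac12\|x-WW^\top x\|^2+\lambda'\|W\|^2,\qquad W\in\mathbb R^{d\times2}.$$

Matrix norms are Frobenius norms, and $|\cdot|$ acts entrywise. We allow any $\lambda'\in(0,\lambda_s)$, because the source paper writes the linear penalty with $\lambda'=\lambda/2$ but uses the minimizers belonging to $\lambda'=\lambda$. For the ReLU model, set $\lambda'=\lambda$.

In either model, $L$ is the population loss and $g$ is the sample gradient. SGD is the recursion $z_{k+1}=z_k-\eta g(z_k;x_k)$, with i.i.d. samples independent of $z_0$. The initialization does not depend on $\eta$. We write $\Phi(z)$ for the limit of the flow $\dot z=-\nabla L(z)$ started at $z$.

### 2.2 The circles and the odd–even splitting

Let $J=e_2e_1^\top-e_1e_2^\top$, $U=U_\theta=e^{\theta J}Q$ and $\rho^2=1-\lambda'/\lambda_s$. Define the circle $\mathcal M=\{v(\theta):\theta\in\mathbb R\}$ by

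$$v(\theta)=\rho[U_\theta,-U_\theta]\quad\text{(ReLU)},\qquad v(\theta)=\rho U_\theta\quad\text{(linear)}.$$

Up to permutations of the neurons, these are the minimizer manifolds of the source theorem. SGD commutes with such permutations, so it suffices to treat one circle. For the ReLU model, the aligned set is $\mathcal M_*=\{v(j\pi/2):j\in\mathbb Z\}$.

**Lemma 2.1 (Splitting).** *For symmetric $M$, let*

$$F(M)=\tfrac12\|\Sigma_x^{1/2}(M-\rho^2QQ^\top)\|^2+(\lambda'-\lambda_n)\operatorname{tr}(Q_\perp^\top MQ_\perp).$$

*Up to additive constants, the linear population loss is $F(WW^\top)$ and the ReLU population loss is*

$$F(\tfrac12WW^\top)+\tfrac12\mathbb E\|f_{\rm ev}(W;x)\|^2,\qquad f_{\rm ev}(W;x)=\tfrac12W|W^\top x|.$$

(Proof). Expanding $\frac12\mathbb E\|x-Mx\|^2+\lambda'\operatorname{tr}M$ about $\rho^2QQ^\top$ gives $F$ plus a constant. Also, $W\phi(W^\top x)=\frac12WW^\top x+f_{\rm ev}$. The cross term between $x-\frac12WW^\top x$ and $f_{\rm ev}$ is odd in $x$, so it has mean zero. □

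## 3 MAIN RESULT: THE ANGULAR DRIFT AND THE ALIGNMENT THRESHOLD

Let $y=U_\theta^\top x$. Primes on functions of $\theta$ denote derivatives. Define

$$u(\theta)=\mathbb E|y_1y_2|\in(0,\lambda_s],\qquad u_0(\theta)=s^2\sin\theta\cos\theta,\qquad h=(2-\rho^2)(\lambda_s-\lambda_n),$$

$$\Gamma(\theta)=\frac{4\lambda_s\mathbb E\big[|y_1y_2|\,\|y\|^2\big]-u\,\mathbb E\big[\|y\|^4+2y_1^2y_2^2\big]}{2u\,(2\lambda_s^2-u^2)},$$

$$\Xi=\frac{3\rho^2(d-2)\lambda_n\big(2\lambda-(2-\rho^2)\lambda_n\big)}{8(1-\rho^2)^2(\lambda_s-\lambda_n)^2}.$$

In the ReLU model, $h-\rho^2\lambda_s=2\lambda-(2-\rho^2)\lambda_n>0$. Hence $h>\rho^2u$ and $\Xi\ge0$.

**Theorem 3.1 (Slow dynamics).** *For either model and every $\sigma>0$, there is a compact neighborhood $\mathcal K$ of $\mathcal M$, independent of $\eta$, on which $\Phi:\mathcal K\to\mathcal M$ is well defined. If $z_0\in\mathcal K$ almost surely, then for all $0<t_0<T<\infty$,*

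$$\sup_{t\in[t_0,T]}\|z_{\lfloor t/\eta^2\rfloor}-v(\theta_t)\|\xrightarrow{\ \mathbb P\ }0\quad(\eta\downarrow0),\qquad\text{where }\dot\theta_t=b(\theta_t),\quad v(\theta_0)=\Phi(z_0).\tag{1}$$

*(Linear autoencoder). The drift is $b\equiv0$.*

*(ReLU autoencoder). The drift is*

$$b=\frac{(1-\rho^2)^2}{6}\left[u_0u_0'-\Big(\Gamma+\frac{\Xi}{1-\rho^4u^2/h^2}\Big)uu'\right].\tag{2}$$

The linear case is exactly the linear half of the source theorem.

For the ReLU half, call $z_0$ *admissible* if, almost surely, $z_0\in\mathcal K$ and $\theta_0\notin\pi/4+(\pi/2)\mathbb Z$. Say that SGD *aligns to accuracy $\tau$* if, for every admissible $z_0$ and every $\delta\in(0,1)$, there are $T<\infty$ and $\eta_0>0$ such that

$$\mathbb P\big(\operatorname{dist}(z_{\lfloor T/\eta^2\rfloor},\mathcal M_*)<\tau\big)\ge1-\delta\qquad\text{for all }\eta\in(0,\eta_0).\tag{3}$$

The source theorem asserts that, once $\sigma$ is small enough, SGD aligns to every accuracy $\tau>0$.

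**Theorem 3.2 (Corrected alignment theorem).** *For every $\epsilon>0$ there is $c_\epsilon>0$ such that the following hold whenever $\sigma/s\le c_\epsilon$, for all $d,\lambda_n,\lambda$ as in Section 2.1.*

*(a) SGD aligns to accuracy $7(\sigma/s)\sqrt{\log(s/\sigma)}$.*

*(b) If $\Xi\ge\pi/2-1+\epsilon$, then SGD aligns to every accuracy $\tau>0$.*

*(c) If $\Xi\le\pi/2-1-\epsilon$, then $\mathcal M_*$ is repelling for the limiting dynamics. Moreover, for $z_0=v(\pi/8)$ there is $\tau>0$ such that, for every $T$, the probability in (3) tends to $0$ as $\eta\downarrow0$.*

By (a), the source theorem becomes true if its noise bound $\sigma_0$ may depend on $\tau$. By (b), its original conclusion holds above the threshold.

**Corollary 3.3 (Counterexamples).** *Let $\lambda_n=\sigma^2$, and fix any $d\ge2$, $s>0$ and $\lambda\in(0,s^2/2)$. The ReLU conclusion of the source theorem fails for all sufficiently small $\sigma$.*

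(Proof). Here $\Xi=O(\sigma^2)$, so (c) applies. The point $v(\pi/8)$ lies on $\mathcal M$, so it is admissible for every choice of $\mathcal K$. □

## 4 PROOF OUTLINE: REDUCTION OF SGD BY ONE TEST FUNCTION

Consider any circle $v(\theta)=v_0\cos\theta+v_1\sin\theta$ in a Euclidean space, where $v_0\perp v_1$ both have norm $r$. Write a nearby point as $z=v(\theta)+n$, where $\theta$ is the polar angle of its projection onto the plane of the circle. Then $n\perp v'(\theta)$ and $\|n\|=\operatorname{dist}(z,\mathcal M)$. We use three conditions.

**(A1)** Near $\mathcal M$, the functions $\mathbb E[g]=\nabla L$ and $\mathbb E[gg^\top]$ are Lipschitz in $z$, and $\mathbb E\|g\|^4$ is bounded.

**(A2)** For each $\theta$, $g(v(\theta);x)\perp v'(\theta)$ almost surely.

**(A3)** There is a smooth periodic family of symmetric matrices $H_\theta\succeq0$ with kernel $\mathbb Rv'(\theta)$ such that, uniformly in $\theta$,

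$$\nabla L(z)=H_\theta n+o(\|n\|),\qquad\langle\nabla L(z),v'(\theta)\rangle=\tfrac12\langle n,H_\theta'n\rangle+o(\|n\|^2).\tag{4}$$

**Proposition 4.1 (Reduction).** *Under (A1)–(A3), a neighborhood $\mathcal K$ as in Theorem 3.1 exists, and (1) holds with the Lipschitz drift*

$$b(\theta)=-\frac1{2r^2}\,\mathbb E\int_0^\infty\langle n_t,H_\theta'n_t\rangle\,dt,\qquad n_t=e^{-tH_\theta}g(v(\theta);x).\tag{5}$$

The idea is to replace $\theta$ by $\theta-\langle n,K_\theta n\rangle$, with $K_\theta$ chosen so that gradient flow changes this quantity only at rate $o(\|n\|^2)$. The drift is then the second-order Taylor term of a single SGD step, and no averaging over time is needed. The proof is in Appendix B.

**Lemma 4.2 (Drift of the autoencoders).** *Both models satisfy (A1)–(A3). The drift (5) is zero for the linear model and equals (2) for the ReLU model.*

**Lemma 4.3 (Sign of the drift).** *Given $\epsilon>0$, let $\sigma/s$ be small enough in terms of $\epsilon$ alone, and put $\bar\theta=\arcsin\big(3(\sigma/s)\sqrt{\log(s/\sigma)}\big)$. The drift (2) has the following properties.*

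*(a) $b<0$ on $[\bar\theta,\pi/4)$.*

*(b) If $\Xi\ge\pi/2-1+\epsilon$, then $b<0$ on $(0,\pi/4)$.*

*(c) If $\Xi\le\pi/2-1-\epsilon$, then $b>0$ on $(0,\theta_*]$ for some $\theta_*\in(0,\pi/8)$.*

These lemmas are proved in Appendices C and D. Proposition 4.1 and Lemma 4.2 give Theorem 3.1.

(Proof of Theorem 3.2). The drift is odd and $\pi/2$-periodic by the symmetries of the mixture. It therefore suffices to consider the invariant interval $[0,\pi/4)$, on which $\operatorname{dist}(v(\theta),\mathcal M_*)=4\rho\sin(\theta/2)\le2\theta$.

Lemma 4.3 gives $\lim_t\theta_t\le\bar\theta$ in case (a) and $\lim_t\theta_t=0$ in case (b). In both cases the limiting distance is almost surely below the stated accuracy $\tau$. Choose $T$ with $\mathbb P(\operatorname{dist}(v(\theta_T),\mathcal M_*)<\tau)>1-\delta$. Then (1) gives (3).

In case (c), the solution started at $\pi/8$ stays in $[\theta_*,\pi/4)$. Apply (1) with $\tau=2\rho\sin(\theta_*/2)$. □

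**Remark 4.4 (The omitted term).** Section D.5.3 of the source paper treats the law of $y$ as invariant under $y_1\mapsto-y_1$, and the proof of its Lemma D.9 sets $\mathbb E[y_1^3y_2]=0$. For general $\theta$, the law is invariant under quarter turns but not under this reflection. In fact,

$$\mathbb E[y_1^3y_2]=-\tfrac18s^4\sin4\theta.$$

This moment enters the drift through the rotation of the frame $U_\theta$, which the source calculation drops when it differentiates the Hessian. It produces the term $u_0u_0'$ in (2), which pushes the neurons away from the means.

**Remark 4.5 (Comparison with the source proof).** The argument here uses no stable foliation, parallel transport, truncated chain, burn-in to the $\sqrt\eta$ scale, Ornstein–Uhlenbeck limit or kernel estimate. It needs four moments of the gradient instead of ten. The reduction theorem of the source paper covers general compact manifolds, whereas Proposition 4.1 is stated for circles, which is all that the main theorem involves.

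## 5 DISCUSSION

**Origin of the threshold.** Gradient noise within the signal plane contributes $u_0u_0'-\Gamma uu'$ to (2). At a fixed angle in $(0,\pi/4)$, these two terms cancel as $\sigma/s\to0$. Very close to a cluster mean, the attracting term is only about $2/\pi$ times the repelling one. Noise orthogonal to the plane, measured by $\Xi$, must make up the difference.

For example, take $\lambda_n=\sigma^2$ and $\lambda=2\sigma^2$. Then $\Xi\to9(d-2)/32$ as $\sigma\to0$. For small $\sigma$, SGD therefore aligns to every accuracy exactly when $d\ge5$.

**Scope.** Theorem 3.2(a) confirms the qualitative message of the source paper and is consistent with the alignment seen in its experiments. We have run no simulations. We do not determine the sign of the explicit function (2) for large $\sigma/s$, or near $\theta=0$ when $|\Xi-(\pi/2-1)|<\epsilon$.

## APPENDIX OVERVIEW

Appendix A credits the ideas used. Appendix B proves the reduction, Appendix C computes the drift, and Appendix D determines its sign.

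## A ADDITIONAL RELATED WORK

**Slow motion near minimizers.** Following a quantity that the fast flow conserves is the method of Katzenberger (1991) and Li et al. (2021). Shalova et al. (2024) and Ziyin et al. (2024) give related analyses. Correcting a quantity so that it is almost conserved is the perturbed test function method (Papanicolaou et al., 1977; Kushner, 1984).

Our test function stands in for the second-order expansion of $\Phi$, which Parsons & Rogers (2015) and Li et al. (2021) compute from a Lyapunov equation in the smooth case. The Poisson corrector of the source paper solves an equation of the same form. The simplification here is to build the corrector into the projection from the start.

**Autoencoders.** Ghosh et al. (2025) prove feature selection by SGD for a single neuron. Pashakhanloo & Koulakov (2023) and Pashakhanloo & Zavatone-Veth (2026) study drift in untied linear autoencoders.

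The coordinates $B,C$ below and the arguments for (A1) and (A2) follow the source paper. Lemma 2.1 is the exact form of an inequality used for its Proposition B.6. Moving a derivative onto the density, as in Appendix C, is the familiar score-function device.

## B SGD NEAR A CIRCLE OF MINIMIZERS

(Proof of Proposition 4.1). Let $\mathcal U_\zeta=\{z:\operatorname{dist}(z,\mathcal M)\le\zeta\}$. By (A3), we can choose $\zeta_0\in(0,r/2)$ and $c>0$ so that, on $\mathcal U_{2\zeta_0}$, condition (A1) holds and

$$\langle n,\nabla L(z)\rangle\ge c\|n\|^2.\tag{6}$$

Set $\mathcal K=\mathcal U_{\zeta_0}$. Along gradient flow, $\frac d{dt}\|n\|^2\le-2c\|n\|^2$ and the speed is $O(\|n\|)$. So the flow stays in $\mathcal K$ and converges uniformly to a continuous map $\Phi:\mathcal K\to\mathcal M$.

Below, $\eta\le1$ and $\zeta\le\zeta_0$. Implied constants may depend on $T$, but not on $\eta$, $\zeta$ or $z_0$.

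**1. The test function.** Let $\Pi_\theta$ be the orthogonal projection onto $v'(\theta)^\perp$, and put

$$K_\theta=\frac1{2r^2}\int_0^\infty e^{-tH_\theta}\Pi_\theta H_\theta'\Pi_\theta e^{-tH_\theta}\,dt.$$

Then $Kv'=0$ and $HK+KH=\Pi H'\Pi/(2r^2)$. The same equation holds with the positive definite matrix $H+I-\Pi$ in place of $H$. That linear system is invertible, so $K_\theta$ is smooth in $\theta$.

By (A2), $b(\theta)=-\mathbb E\langle g,K_\theta g\rangle$ with $g=g(v(\theta);x)$. By (A1), $b$ and the vector field $V(v(\theta))=b(\theta)v'(\theta)$ are Lipschitz.

On $\mathcal U_{2\zeta_0}$, define

$$\Theta(z)=\theta-\langle n,K_\theta n\rangle,\qquad\Psi(z)=v(\Theta(z)).$$

Extend $\Psi$ to a smooth, compactly supported map on the whole space. It fixes $\mathcal M$ pointwise. We have

$$\nabla\theta=\frac{v'}{\langle z,v\rangle}=\big(r^{-2}+O(\|n\|)\big)v',\qquad\nabla\langle n,Kn\rangle=2Kn+O(\|n\|^2).$$

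Therefore (4) gives

$$\langle\nabla\Theta,\nabla L\rangle=\tfrac1{2r^2}\langle n,H'n\rangle-2\langle Kn,Hn\rangle+o(\|n\|^2)=o(\|n\|^2).\tag{7}$$

For $n\perp v'(\theta)$ and small $t$, we have $\Psi(v(\theta)+tn)=v(\theta-t^2\langle n,Kn\rangle)$. Together with (A2), this shows that

$$\mathbb E\|D\Psi(z)g\|^2\qquad\text{and}\qquad\tfrac12\mathbb E\,D^2\Psi(z)[g,g]-V(\Psi(z))$$

vanish on $\mathcal M$. Both are Lipschitz in $z$ by (A1), so both are $O(\zeta)$ on $\mathcal U_\zeta$.

Let $\Delta=\Psi(z-\eta g)-\Psi(z)$. Taylor's formula applies to steps of any length, because $\Psi$ has bounded derivatives. With (7), it gives for $z\in\mathcal U_\zeta$

$$\|\mathbb E\Delta-\eta^2V(\Psi(z))\|\lesssim\omega(\zeta)\,\eta\|n\|^2+\eta^2(\zeta+\eta),\qquad\mathbb E\|\Delta\|^2\lesssim\eta^2(\zeta+\eta),\tag{8}$$

where $\omega(\zeta)\to0$ as $\zeta\to0$.

**2. Confinement.** Take a deterministic $z_0\in\mathcal U_\zeta$. Let $\nu_k=\operatorname{dist}(z_k,\mathcal M)$ and $N=\lfloor T/\eta^2\rfloor$, and let $\kappa$ be the first $k$ with $\nu_k>\zeta$. For $k<\kappa$, we have $\nu_{k+1}\le\|n-\eta g\|$, where $n$ and $g$ are evaluated at $z_k$. Expanding and using (6),

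$$\mathbb E[\nu_{k+1}^2\mid z_k]\le(1-2c\eta)\nu_k^2+O(\eta^2),$$

$$\mathbb E[\nu_{k+1}^4\mid z_k]\le(1-4c\eta)\nu_k^4+O(\eta^2\nu_k^2+\eta^4)\le\nu_k^4+O(\eta^3).$$

Summing over $k<N\wedge\kappa$ gives

$$\eta\,\mathbb E\sum_{k<N\wedge\kappa}\nu_k^2\lesssim1,\qquad\mathbb P(\kappa\le N)\lesssim\frac{\nu_0^4+\eta}{\zeta^4}.\tag{9}$$

**3. Initialization close to a point of the circle.** For $k\le N\wedge\kappa$, write

$$\Psi(z_k)=\Psi(z_0)+\eta^2\sum_{j<k}V(\Psi(z_j))+E_k.$$

Bound the predictable part of $E_k$ by (8) and (9), and its martingale part by (8) and Doob's inequality. This gives

$$\mathbb E\max_{k\le N\wedge\kappa}\|E_k\|\lesssim\omega(\zeta)+\sqrt{\zeta+\eta}.$$

For any solution of $\dot\theta_t=b(\theta_t)$, the sequence $v(\theta_{k\eta^2})$ satisfies the same recursion, started at $v(\theta_0)$, with total error $O(\eta^2)$. The discrete Grönwall inequality yields

$$\mathbb E\max_{k\le N\wedge\kappa}\|\Psi(z_k)-v(\theta_{k\eta^2})\|\lesssim\|z_0-v(\theta_0)\|+\omega(\zeta)+\sqrt{\zeta+\eta}.$$

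Also, $\|z_k-\Psi(z_k)\|\lesssim\zeta$ for $k<\kappa$. First let $(\eta,z_0)\to(0,v(\theta_0))$, using (9) to remove the stopping. Then let $\zeta\to0$. We obtain

$$\sup_{t\le T}\|z_{\lfloor t/\eta^2\rfloor}-v(\theta_t)\|\xrightarrow{\ \mathbb P\ }0\qquad\text{as }(\eta,z_0)\to(0,v(\theta_0)).\tag{10}$$

**4. General initialization.** Fix $z_0\in\mathcal K$ and $S>0$. Up to step $\lfloor S/\eta\rfloor$, and until it leaves $\mathcal U_{2\zeta_0}$, SGD is the Euler scheme for gradient flow plus a martingale of variance $O(S\eta)$. By Doob and Grönwall, its maximal distance from the flow tends to zero in probability. The flow stays in $\mathcal K$, so the probability of leaving $\mathcal U_{2\zeta_0}$ also tends to zero.

Consequently, for any neighborhood of $\Phi(z_0)$, we can choose $S$ so that $z_{\lfloor S/\eta\rfloor}$ lies in it with probability tending to one. Restart at that step and apply (10) with $v(\theta_0)=\Phi(z_0)$. The restart shifts the slow time by at most $S\eta\to0$, so (1) follows. For random $z_0$, condition on $z_0$ and use bounded convergence. □

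## C APPLICATION TO THE AUTOENCODERS

(Proof of Lemma 4.2). We verify the three conditions and then evaluate (5).

**1. Conditions (A1) and (A2).** In both models, the output $\rho^2QQ^\top x$ and the penalty are constant along $\mathcal M$. This gives (A2). For the linear model, $g$ is a polynomial, so (A1) holds.

For the ReLU model with output $f=W\phi(W^\top x)$, the $i$-th column of $g$ is

$$g_i=-\mathbf 1_{\{w_i^\top x>0\}}\big[(w_i^\top x)(x-f)+\langle w_i,x-f\rangle x\big]+\lambda w_i.\tag{11}$$

Near $\mathcal M$, we have $\|g\|\lesssim1+\|x\|^2$. This gives the moment bound and, by dominated convergence, $\mathbb E g=\nabla L$. Moreover,

$$\|g(W;x)-g(\tilde W;x)\|\lesssim(1+\|x\|^2)\big(\|W-\tilde W\|+\mathbf 1_{\mathcal E}(x)\big),$$

where $\mathcal E$ is the set on which the two activation patterns differ. This set is a union of four double wedges, each of angle $O(\|W-\tilde W\|)$. The density $p$ of $x$ satisfies $p(x)\lesssim e^{-c\|x\|^2}$ for some $c>0$. Integration in polar coordinates shows that $\mathbb E g$ and $\mathbb E[gg^\top]$ are Lipschitz.

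**2. The expansions (4).** These are additive in $L$, so we treat the terms of Lemma 2.1 separately. The polynomial term has zero gradient on $\mathcal M$. For it, (4) is Taylor's formula: its Hessian $H_\theta$ annihilates $v'$, and its third derivative in the directions $(v',n,n)$ is $\langle n,H'_\theta n\rangle$.

For $L_{\rm ev}=\frac12\mathbb E\|f_{\rm ev}\|^2$, we rotate the data instead of the weights. For small $m\in\mathbb R^{d\times4}$,

$$G(\theta,m):=L_{\rm ev}\big(e^{\theta J}(v(0)+m)\big)=\tfrac12\int\|f_{\rm ev}(v(0)+m;x)\|^2\,p(e^{\theta J}x)\,dx.$$

Now $\theta$ appears only in the density. Each $\theta$-derivative of $p(e^{\theta J}x)$ has a Gaussian bound that is uniform in $\theta$.

The function $f_{\rm ev}(\cdot\,;x)$ vanishes at $v(0)$ and is locally Lipschitz with constant $O(\|x\|)$. For almost every $x$, it is smooth near $v(0)$. Let $A_x$ be its derivative there, and set $\tilde H_\theta=\int A_x^\top A_x\,p(e^{\theta J}x)\,dx$, which is smooth in $\theta$. Dominated convergence gives, uniformly in $\theta$,

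$$\nabla_mG=\tilde H_\theta m+o(\|m\|),\qquad\partial_\theta G=\tfrac12\langle m,\tilde H_\theta'm\rangle+o(\|m\|^2).$$

Put $n=e^{\theta J}m$ and $H_\theta=e^{\theta J}\tilde H_\theta e^{-\theta J}$. The first formula is the first half of (4). Since $\partial_\theta G=\langle\nabla L_{\rm ev},v'+Jn\rangle$, the second formula gives

$$\langle\nabla L_{\rm ev},v'\rangle=\tfrac12\langle m,\tilde H'm\rangle-\langle Hn,Jn\rangle+o(\|n\|^2)=\tfrac12\langle n,H'n\rangle+o(\|n\|^2).$$

From now on, $H_\theta$ denotes the Hessian of the full loss, and $q_\theta(n)=\langle n,H_\theta n\rangle$. To finish (A3), we must check that $q_\theta\ge0$ with kernel $\mathbb Rv'$.

**3. The linear model.** Expanding $F(WW^\top)$ at $W=\rho U+X$ gives

$$\begin{aligned}q^{\rm lin}_\theta(X)&=\rho^2\lambda_s\|U^\top X+X^\top U\|^2+\big[\rho^2(\lambda_s+\lambda_n)+2(\lambda'-\lambda_n)\big]\|Q_\perp^\top X\|^2\\&=\rho^2\lambda_s\big(4\|Q^\top X\|^2-2\langle X,U_\theta'\rangle^2\big)+h\|Q_\perp^\top X\|^2.\end{aligned}$$

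Since $\|U'\|^2=2$, this form is nonnegative with kernel $\mathbb RU'$. Its $\theta$-derivative vanishes whenever $X\perp U'$. Hence (A3) holds and $b=0$.

**4. The ReLU Hessian.** Write

$$n=[X+P,-X+P],\qquad P=UB+Q_\perp C,\qquad B=\begin{pmatrix}\alpha&\beta\\\gamma&\delta\end{pmatrix},\qquad C=[c_1,c_2].$$

At $W=v+n$, we have $\frac12WW^\top=(\rho U+X)(\rho U+X)^\top+PP^\top$. So the polynomial term contributes $q^{\rm lin}_\theta(X)+2(\lambda-\lambda_n)\|C\|^2$ to $q_\theta$.

The term $L_{\rm ev}$ contributes the mean square of the derivative of $f_{\rm ev}$ along $n$. With $D_y=\operatorname{diag}(\operatorname{sgn}y)$, that derivative is

$$\rho\,U\big(B|y|+D_yB^\top y+D_yC^\top\xi\big)+\rho\,Q_\perp C|y|,$$

where

$$B|y|+D_yB^\top y=\begin{pmatrix}2\alpha|y_1|+\beta|y_2|+\gamma\operatorname{sgn}(y_1)y_2\\2\delta|y_2|+\gamma|y_1|+\beta\operatorname{sgn}(y_2)y_1\end{pmatrix}.$$

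The law of $y$ is invariant under $(y_1,y_2)\mapsto(-y_2,y_1)$. Thus $\mathbb E[y_1y_2]=\mathbb E[\operatorname{sgn}(y_1y_2)\|y\|^2]=0$. Using also $\mathbb Ey_i^2=\lambda_s$, we get

$$q_\theta(n)=q_\theta^{\rm lin}(X)+2\rho^2\big[\lambda_s(\|B\|^2+\alpha^2+\delta^2)+2u(\alpha\beta+\gamma\delta)\big]+h\|C\|^2+2\rho^2u\langle c_1,c_2\rangle.\tag{12}$$

The part in $(B,C)$ is positive definite, because $u\le\lambda_s$ and $\rho^2u<h$. This proves (A3).

Now differentiate (12) in $\theta$ with $n$ fixed. The matrix $B=U_\theta^\top P$ rotates, so $\alpha'=\gamma$ and $\delta'=-\beta$, while $\|B\|^2$ and $\alpha\beta+\gamma\delta$ stay constant. For $n\perp v'$, the $X$-term contributes nothing, by Step 3. Therefore

$$\langle n,H'n\rangle=4\rho^2\lambda_s(\alpha\gamma-\beta\delta)+4\rho^2u'(\alpha\beta+\gamma\delta)+2\rho^2u'\langle c_1,c_2\rangle.\tag{13}$$

The first term is the one missing from the source paper.

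**5. The integral (5).** Since $\|n\|^2=2(\|X\|^2+\|B\|^2+\|C\|^2)$, the equation $\dot n=-Hn$ gives $(\dot B,\dot C)=-\frac14\nabla_{B,C}\,q_\theta$. Explicitly,

$$\dot\alpha=-\rho^2(2\lambda_s\alpha+u\beta),\qquad\dot\beta=-\rho^2(u\alpha+\lambda_s\beta),\qquad\dot c_1=-\tfrac12(hc_1+\rho^2uc_2).$$

The same equations hold with $(\alpha,\beta,c_1,c_2)$ replaced by $(\delta,\gamma,c_2,c_1)$. Substitution shows that each term of (13) is an exact time derivative:

$$\begin{aligned}\tfrac d{dt}\big[\alpha\gamma-\beta\delta\big]&=-3\rho^2\lambda_s(\alpha\gamma-\beta\delta),\\\tfrac d{dt}\big[4\lambda_s(\alpha\beta+\gamma\delta)-u(\alpha^2+\delta^2+2\beta^2+2\gamma^2)\big]&=-6\rho^2(2\lambda_s^2-u^2)(\alpha\beta+\gamma\delta),\\\tfrac d{dt}\big[2h\langle c_1,c_2\rangle-\rho^2u\|C\|^2\big]&=-2(h^2-\rho^4u^2)\langle c_1,c_2\rangle.\end{aligned}\tag{14}$$

The initial value is $n_0=g(v;x)$, whose $P$-part has columns $(g_i+g_{i+2})/2$. On $\mathcal M$, the residual is $x-f=(1-\rho^2)Uy+Q_\perp\xi$. So (11) gives

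$$B_0=-\rho(1-\rho^2)\,y|y|^\top,\qquad C_0=-\tfrac12\rho(2-\rho^2)\,\xi|y|^\top.$$

Conditioning on the mixture component gives $\mathbb E[y_1^2y_2^2]=u_0^2+s^2\sigma^2+\sigma^4$. Since $(y_1y_2)'=y_2^2-y_1^2$, differentiating this identity yields

$$\mathbb E\big[y_1y_2(y_1^2-y_2^2)\big]=-u_0u_0'.$$

Integrate (14) over $[0,\infty)$ and take expectations:

$$\mathbb E\int_0^\infty(\alpha\gamma-\beta\delta)\,dt=-\frac{(1-\rho^2)^2u_0u_0'}{3\lambda_s},\qquad\mathbb E\int_0^\infty(\alpha\beta+\gamma\delta)\,dt=\frac{(1-\rho^2)^2\,\Gamma u}{3},$$

$$\mathbb E\int_0^\infty\langle c_1,c_2\rangle\,dt=\frac{\rho^2(2-\rho^2)^2(d-2)\lambda_n(h-\rho^2\lambda_s)\,u}{4(h^2-\rho^4u^2)}=\frac{2(1-\rho^2)^2\,\Xi\,u}{3(1-\rho^4u^2/h^2)}.$$

Inserting these values into (13) and (5), with $r^2=4\rho^2$, gives (2). □

## D SIGN OF THE DRIFT

(Proof of Lemma 4.3). On $(0,\pi/4)$ we have $u_0u_0'>0$. So $b$ has the sign of

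$$1-(\Gamma+\Xi_\theta)R,\qquad\text{where}\quad R=\frac{uu'}{u_0u_0'},\quad\Xi_\theta=\frac{\Xi}{1-\rho^4u^2/h^2}\ge\Xi.\tag{15}$$

The functions $\Gamma$, $R$ and $u/\lambda_s$ depend only on $\theta$ and $\sigma/s$, so we estimate them with $s=1$. All error terms below refer to $\sigma\to0$ and are uniform in $\theta,d,\lambda_n,\lambda$.

**1. Gaussian identities.** Let $Z,Z_1,Z_2$ be independent standard Gaussians. For $t\ge0$, put $\psi(t)=\mathbb E|t+\sigma Z|$ and $w(t)=e^{-t^2/(2\sigma^2)}$. Then

$$\psi(0)=\sigma\sqrt{2/\pi},\qquad\psi'(t)=\mathbb P(\sigma|Z|\le t),\qquad\sigma^2\psi''=\psi(0)w,\qquad t^2\le\psi^2\le t^2+\sigma^2.$$

A square contains its inscribed disc, so

$$\psi'(t)^2\ge\mathbb P\big(\sigma^2(Z_1^2+Z_2^2)\le t^2\big)=1-w(t).\tag{16}$$

Gaussian integration by parts gives

$$\psi=t\psi'+\sigma^2\psi'',\qquad\mathbb E|t+\sigma Z|^3=(t^2+3\sigma^2)\psi-\sigma^4\psi''.$$

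Let $t_1=\cos\theta$ and $t_2=\sin\theta$. In each mixture component, $(|y_1|,|y_2|)$ has, up to order, the law of $(|t_1+\sigma Z_1|,|t_2+\sigma Z_2|)$. Hence

$$u=\psi(t_1)\psi(t_2),\qquad\mathbb E\|y\|^4=1+8\sigma^2+8\sigma^4,\qquad\mathbb E\big[|y_1y_2|\,\|y\|^2\big]=u\,(1+6\sigma^2-\sigma^2\iota),$$

where $\iota=\sum_i\sigma^2\psi''(t_i)/\psi(t_i)\in[0,2w(t_2)]$. Substituting into the definition of $\Gamma$ gives

$$\Gamma=1+\frac{\sigma^2+5\sigma^4+(u^2-u_0^2)-2\lambda_s\sigma^2\iota}{2\lambda_s^2-u^2}.\tag{17}$$

For small $\sigma$, the denominator lies in $[1/4,1]$. Also, $0\le u^2-u_0^2\le\sigma^2+\sigma^4$. Thus $\Gamma=1+O(\sigma^2)$.

**2. Away from the means: $\bar\theta\le\theta<\pi/4$.** Here $w(t_i)\le\sigma^{9/2}$, so (17) gives $\Gamma\ge1+\sigma^2$.

By Step 1, the function $\psi(t)-t$ and its first two derivatives are $O(\sigma^3)$ at $t_1$ and $t_2$. Hence $(u-u_0)''=O(\sigma^3)$. Both $u'$ and $u_0'$ vanish at $\pi/4$, and $u_0'=\cos2\theta\ge\pi/4-\theta$. It follows that $u'/u_0'=1+O(\sigma^3)$.

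Since $u\ge u_0$, we obtain $\Gamma R\ge(1+\sigma^2)(1-O(\sigma^3))>1$. By (15), this proves (a).

**3. Near the means: $0<\theta\le\bar\theta$.** Let $\chi(t)=\psi(t)\psi'(t)/t$. Differentiating $u=\psi(t_1)\psi(t_2)$ gives

$$R=\frac{\psi(t_1)^2\chi(t_2)-\psi(t_2)^2\chi(t_1)}{t_1^2-t_2^2}=(1+o(1))\,\chi(t_2)+o(1),$$

because $t_1\to1$ and $t_2\to0$ uniformly on this range. We have $\chi(0+)=\psi(0)\psi''(0)=2/\pi$. Moreover, $\chi\ge2/\pi$ everywhere, since (16) gives

$$(\psi\psi')'=\psi'^2+\psi\psi''\ge(1-w)+\tfrac2\pi w\ge\tfrac2\pi.$$

Therefore, on $(0,\bar\theta]$,

$$(\Gamma+\Xi_\theta)R\ge(1+\Xi)\big(\tfrac2\pi-o(1)\big).$$

If $\Xi\ge\pi/2-1+\epsilon$, this exceeds $1$ for small $\sigma$. Together with (a), this proves (b).

Finally, $\rho^2u(0)/h\le u(0)/\lambda_s=O(\sigma)$. Hence

$$\lim_{\theta\downarrow0}\,(\Gamma+\Xi_\theta)R=(1+\Xi)\big(\tfrac2\pi+o(1)\big).$$

If $\Xi\le\pi/2-1-\epsilon$, this is less than $1$ for small $\sigma$. By (15), $b>0$ on an interval $(0,\theta_*]$, which proves (c). □
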